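# Second-Order Minimax Estimation of the Retargeted Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax linear estimator of a retargeted mean is the best weighting estimator conditional on the design, and it is efficient when the design is random. Many other estimators are efficient too. We ask whether it remains minimax in random design at the order at which their risks differ. For regression functions in a Sobolev ball of smoothness $s>d/2$ and inverse propensity scores of smoothness $r\ge0$, we find the rate of the smallest worst-case excess of the risk over the efficiency bound. There are three regimes, separated at $r=s\pm d/2$, and the minimax linear estimator has the optimal rate exactly when $r\le s-d/2$. Below this threshold we find the sharp constant for weighting estimators. No constant rescaling of the minimax linear penalty attains it, but a positive-part shrinkage of the weights does. Above the upper threshold we find the sharp constant for all estimators.

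**Keywords:** causal inference, covariate balance, kernel methods, minimax estimation, second-order efficiency.

## 1 Introduction

We consider the basic retargeting problem: estimating a mean when some outcomes are missing. Each of $n$ independent units has a covariate $X_i$ and a binary indicator $Z_i$. We see $Y_i=m(X_i)+\sigma\varepsilon_i$ when $Z_i=1$, and the estimand is $\tilde\psi(m)=n^{-1}\sum_i m(X_i)$. The law $P$ of $(X_i,Z_i)$ is described by the covariate density $p$ and the inverse propensity score $g(x)=1/P(Z_i=1\mid X_i=x)$.

A *weighting estimator* has the form $n^{-1}\sum_iZ_i\gamma_iY_i$, where the weights are arbitrary functions of the design $(X_i,Z_i)_{i\le n}$. Hirshberg, Maleki and Zubizarreta (2019), henceforth HMZ, study the weights

$$\gamma^\lambda=\arg\min_\gamma\ \sup_{\|h\|\le1}\Big\{\frac1n\sum_i(Z_i\gamma_i-1)h(X_i)\Big\}^2+\frac\lambda n\sum_i\gamma_i^2,$$

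where $\|\cdot\|$ is the norm of a reproducing kernel Hilbert space. At $\lambda=\lambda_0:=\sigma^2/n$, these weights minimize the worst-case mean squared error over the unit ball, conditional on the design. HMZ prove that the resulting estimator is efficient.

They also observe that the conditional criterion is pessimistic, since it lets nature choose $m$ after seeing the design. Their Remark 4 suggests that larger penalties may give smaller remainders. Efficiency cannot tell us whether the pessimism costs anything, so we subtract the efficiency bound and study the *excess risk*

$$\mathcal E_n(\hat\psi,P)=n\sup_{\|m\|\le1}E\{\hat\psi-\tilde\psi(m)\}^2-\sigma^2Eg(X).$$

How small can this be made, uniformly over an unknown design law, and does the minimax linear estimator achieve the minimum?

Let $\|\cdot\|$ be a Sobolev norm of order $s>d/2$ on $d$ covariates, and let $g$ have smoothness $r$. We show that the optimal rate over all estimators is as follows.

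| Smoothness of $g$ | Minimax excess risk |
|---|---|
| $0\le r\le s-d/2$ | $n^{-(2s-d)/(2s)}$ |
| $s-d/2\le r\le s+d/2$ | $n^{-(2s+2r-d)/(2s+2r+d)}$ |
| $r\ge s+d/2$, or $P$ known | $n^{-2s/(2s+d)}$ |

The minimax linear estimator has the first rate whatever the value of $r$. When $r<s-d/2$, the weights with the best constant are

$$\gamma^\star=(I-n\lambda\mathbf K^{-1})_+\,\gamma^\lambda,\qquad \lambda=(1-1/\log n)\lambda_0. \tag{1}$$

Here $\mathbf K$ is the Gram matrix of the units with $Z_i=1$, and $(\cdot)_+$ replaces negative eigenvalues by zero. These weights need no input beyond what the minimax linear weights use.

### 1.1 Understanding the Estimator

Consider an eigenfunction of the kernel with eigenvalue $\mu$, along which $g$ has coefficient $a$. Suppose that the weights correct a fraction $w$ of the sample imbalance in this direction. We will show that its contribution to $\mathcal E_n/\sigma^2$ is essentially

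$$\frac{\text{const}}{n}\,w^2+a^2\Big\{w^2+\frac{\mu}{\lambda_0}(1-w)^2-1\Big\}. \tag{2}$$

The first term is the price of correcting chance imbalance. The minimax linear weights take $w=\mu/(\mu+\lambda_0)$, which minimizes the second term. To control the worst case over $a$, however, the second term need only be nonpositive. The smallest nonnegative $w$ that ensures this is $(\mu-\lambda_0)_+/(\mu+\lambda_0)$, which leads to (1).

To show that no other weights do better, we use the following inequality. It says that weights with small excess risk must estimate every reasonably smooth function near $g$. Write $\rho=p/g$, $\|h\|_\rho^2=\int h^2\rho$ and $\|\gamma\|_n^2=n^{-1}\sum_iZ_i\gamma_i^2$.

**Lemma 1.** *For every weighting estimator, every $P$, and every $f$ with $\|f\|<\infty$,*

$$\mathcal E_n(\hat\psi,P)/\sigma^2\ \ge\ E\|\gamma-f\|_n^2-\|f-g\|_\rho^2-\lambda_0\|f\|^2 .$$

### 1.2 Related Work

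The fixed-design theory of minimax linear estimation is due to Donoho (1994). In random design, Kallus (2020), HMZ, and Hirshberg and Wager (2021) establish consistency rates and efficiency. Newey and Robins (2018) bound the remainders of cross-fit estimators, and Ichimura and Linton (2005) expand the risk of a particular weighting estimator to second order. Robins et al. (2009) give lower bounds on the first-order rate. These results do not determine the best possible second-order risk.

Second-order minimaxity goes back to Levit (1980) and Bickel (1981). The closest results to ours are those of Golubev and Härdle (2000) for partially linear models and Dalalyan, Golubev and Tsybakov (2006) for shift estimation. Their second-order terms are governed by the filtering problem of Pinsker (1980), and our Theorem 4 is of the same kind. We know of no counterpart to our first two regimes or to the weights (1). Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain a second-order minimax expansion in a different setting, randomized experiments with bounded outcomes.

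That a conditionally optimal estimator can be improved by averaging over an ancillary design is the paradox of Brown (1990).

## 2 Background on Sobolev Kernels

We work on the torus $[0,1)^d$, with $\|h\|_{H^r}^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^r|h_k|^2$ in terms of Fourier coefficients. Fix $s>d/2$ and put $\beta=d/(2s)<1$. The space $\mathcal H=H^s$ has norm $\|\cdot\|$, inner product $\langle\cdot,\cdot\rangle$ and kernel $K$. We write $K_x=K(x,\cdot)$. In this section $p$ and $g$ are bounded above and away from zero.

The operator $Lh=\int h(x)K_x\rho(x)\,dx$ satisfies $\langle Lh,h'\rangle=\langle h,h'\rangle_\rho$. Its eigenfunctions $\phi_j$, with eigenvalues $\mu_j$, form an orthonormal basis of $L_2(\rho)$. The functions $\mu_j^{1/2}\phi_j$ form an orthonormal basis of $\mathcal H$. For $0<\lambda\le1$ define

$$Q=\lambda(L+\lambda)^{-1},\quad q_j=\frac{\lambda}{\mu_j+\lambda},\quad \kappa=\lambda^{-\beta},\quad |h|_\lambda^2=\|h\|_\rho^2+\lambda\|h\|^2 .$$

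Also put $\omega=g(g-1)$ and $\omega_j=\int\omega\phi_j^2\rho$. We use four standard facts.

**Leverage.** Comparing $\rho$ with a constant and using the Fourier basis gives

$$\sum_j(1-q_j)\phi_j(x)^2=\langle K_x,(L+\lambda)^{-1}K_x\rangle=\sup_h\frac{h(x)^2}{|h|_\lambda^2}\lesssim\kappa. \tag{3}$$

**Approximation.** Let $N=\langle g,Qg\rangle_\rho$. This is the minimum of $\|g-h\|_\rho^2+\lambda\|h\|^2$, attained at $h=(I-Q)g$. We have $\|Qh\|_\rho\le\lambda\|L^{-1}h\|_\rho\lesssim\lambda\|h\|_{H^{2s}}$. If $g$ is bounded in $H^r$ with $r\le2s$, splitting it at $(1+|k|^2)^s=1/\lambda$ therefore gives

$$\|Qg\|_\rho^2\lesssim\lambda^{r/s},\qquad N\lesssim\lambda^{r/s}+\lambda. \tag{4}$$

**Eigenvalue asymptotics.** Let $v_d$ be the volume of the Euclidean unit ball. For smooth $\rho$, the operator $\rho^{1/2}L^{-1}\rho^{-1/2}$ is elliptic with principal symbol $|k|^{2s}/\rho(x)$. The local Weyl law (Hörmander, 1968) then states that $\rho(x)\sum_{\mu_j>\lambda}\phi_j(x)^2\sim v_d\{\rho(x)/\lambda\}^\beta$, uniformly in $x$, as $\lambda\to0$. Hence, for bounded continuous $F$ with $F(t)=O(1/t)$,

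$$\lambda^\beta\sum_j\omega_jF(\lambda/\mu_j)\to A\int_0^\infty F(t)\,dt^\beta,\qquad A=v_d\int\omega\rho^\beta, \tag{5}$$

where $dt^\beta=\beta t^{\beta-1}dt$.

**Multiplication.** Let $M_b$ be multiplication by a smooth function $b$. Its commutator with the Fourier multiplier $(1+|k|^2)^{s/2}$ has order $s-1$, so $M_b^*-M_b$ is compact on $\mathcal H$. Since $\mu_j^{1/2}\phi_j\to0$ weakly,

$$\mu_j\|b\phi_j\|^2=\mu_j\langle\phi_j,b^2\phi_j\rangle+o(1)=\|b\phi_j\|_\rho^2+o(1)\quad\text{as }j\to\infty. \tag{6}$$

## 3 Main Results

**Setting.** The $\varepsilon_i$ are independent standard normal variables, independent of the design, and $\sigma>0$ is known. The results about weighting estimators use only their first two moments.

**Smoothness assumptions.** For fixed $B>2$, let $\mathcal P_r$ contain the laws with

$$1/B\le p\le B,\qquad 1\le g\le B,\qquad \|g\|_{H^r}\le B.$$

No smoothness is imposed on $p$, nor on $g$ when $r=0$.

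**Theorem 2.** *Let $r\ge0$, and let $\bar r$ be the point of $[s-d/2,\,s+d/2]$ nearest to $r$. With the infimum taken over all estimators,*

$$\inf_{\hat\psi}\sup_{P\in\mathcal P_r}\mathcal E_n(\hat\psi,P)\asymp n^{-1+d/(s+d/2+\bar r)} .$$

We state sharp constants in local minimax form. Fix a law $P_0$ with infinitely differentiable $p_0>0$ and $g_0>1$, and let $A$ be the constant in (5) at $P_0$. Let $\mathcal N_{r,\eta}$ contain the laws for which $\|p-p_0\|_\infty$, $\|g-g_0\|_\infty$ and $\|g-g_0\|_{H^r}$ are all at most $\eta$. We write $a_n(\eta)\simeq b_n$ if the upper and lower limits of $a_n(\eta)/b_n$ as $n\to\infty$ both tend to one as $\eta\to0$.

**Theorem 3.** *Let $0\le r<s-d/2$.*

*(i) With the infimum taken over all weighting estimators,*

$$\inf_{\hat\psi}\sup_{P\in\mathcal N_{r,\eta}}\mathcal E_n(\hat\psi,P)\simeq C_\star A\Big(\frac{\sigma^2}{n}\Big)^{1-\beta},\qquad C_\star=\int_0^1\Big(\frac{1-t}{1+t}\Big)^2dt^\beta .$$

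*The weights (1) attain this value at every $P_0$.*

*(ii) For the weights $\gamma^{c\lambda_0}$ with fixed $c>0$,*

$$\mathcal E_n(\hat\psi,P_0)\sim c^{-\beta}\,\Gamma(1+\beta)\Gamma(2-\beta)\,A\Big(\frac{\sigma^2}{n}\Big)^{1-\beta}.$$

*If $c<2$, their maximal excess risk over $\mathcal N_{r,\eta}$ is $\simeq$ the same quantity. If $c>2$, it is at least of order $n^{-r/s}$ for every small $\eta>0$.*

**Theorem 4.** *Let $r>s+d/2$, and let $A'=v_d\int\omega^{1+\beta}\rho^\beta$ at $P_0$. With the infimum taken over all estimators,*

$$\inf_{\hat\psi}\sup_{P\in\mathcal N_{r,\eta}}\mathcal E_n(\hat\psi,P)\simeq\frac{1+\beta}{\beta}\Big\{\frac{\beta A'}{(1+\beta)(1+2\beta)}\cdot\frac{\sigma^2}{n}\Big\}^{1/(1+\beta)} .$$

*The value is the same if only weighting estimators are allowed, or if $P=P_0$ is known.*

**Remark 1.** The excess risk of the minimax linear estimator is $\Gamma(1+\beta)\Gamma(2-\beta)/C_\star$ times the optimum in Theorem 3. This factor is $\pi/(8-2\pi)\approx1.83$ when $s=d$. It tends to $1/(3-4\log2)\approx4.40$ as $s\downarrow d/2$.

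**Remark 2.** Part (ii) addresses the tuning question in Remark 4 of HMZ. Increasing the penalty helps until it is doubled. This never closes the gap, because $1/(1+2t)>(1-t)/(1+t)$. Any fixed multiple above two is polynomially worse, and when $r=0$ its maximal excess risk does not even tend to zero.

**Remark 3.** Knowing the propensity score does not change the efficiency bound (Hahn, 1998). At second order, knowing the design law is worth a power of $n$ exactly when $r<s+d/2$. For $r>s+d/2$ it does not even improve the constant.

**Remark 4.** The weights (1) improve the worst case, and we do not claim that they improve every case. At a particular rough $g$, the negative second term of (2) can favor the minimax linear weights. We leave open the sharp constant for $|r-s|\le d/2$, and for nonlinear estimators when $r<s-d/2$.

### 3.1 Proof Sketch

Appendix A makes (2) precise for spectral modifications of $\gamma^\lambda$. The error is a polynomially small multiple of $N+\kappa/n$. The factor $1-1/\log n$ in (1) leaves a negative multiple of $N$ in the risk that absorbs the first part of this error. This is why $g$ needs no smoothness. Appendix B derives the upper bounds.

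Appendix C proves the lower bounds. For Theorem 3 we put a Gaussian prior on $g$ and apply Lemma 1 to a function $f$ that exaggerates the perturbation of $g$. For Theorem 4 we put Pinsker's prior on $m$. For Theorem 2 we separate the first-order noise from a confounding term whose sign cannot be tested.

## A Risk Expansions

Implicit constants do not depend on $n$, on $m$, or on the member of $\mathcal P_r$ under consideration. For small $\eta$ and suitable $B$, we have $\mathcal N_{r,\eta}\subset\mathcal P_r$.

For a weighting estimator, put $\operatorname{bias}(m)=\langle\gamma,m\rangle_n-\tilde\psi(m)$. Since $Eg(X)=\|g\|_\rho^2$,

$$\mathcal E_n/\sigma^2=E\|\gamma\|_n^2-\|g\|_\rho^2+\lambda_0^{-1}\sup_{\|m\|\le1}E\operatorname{bias}(m)^2. \tag{7}$$

**Proof of Lemma 1.** For $f=0$ the claim follows from (7). Otherwise take $m=f/\|f\|$ and use

$$\frac{\operatorname{bias}(f)^2}{\lambda_0\|f\|^2}\ge-2\operatorname{bias}(f)-\lambda_0\|f\|^2.$$

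Now $\|\gamma\|_n^2-2\operatorname{bias}(f)=\|\gamma-f\|_n^2-\|f\|_n^2+2\tilde\psi(f)$. The last two terms have total expectation $\|g\|_\rho^2-\|f-g\|_\rho^2$. ∎

### A.1 Filtered weights

Let

$$\hat L=\frac1n\sum_iZ_iK_{X_i}\otimes K_{X_i},\quad \hat\ell=\frac1n\sum_iK_{X_i},\quad \hat f=(\hat L+\lambda)^{-1}\hat\ell,\quad \hat Q=\lambda(\hat L+\lambda)^{-1}.$$

The first-order condition for $\gamma^\lambda$ gives $\gamma_i^\lambda=\hat f(X_i)$ when $Z_i=1$.

A *filter* is a function $u$ on $[0,1]$ of the form $1+q\cdot(\text{Lipschitz function of }q)$. Its weights are $\gamma_i=(u(\hat Q)\hat f)(X_i)$. The filter $u=1$ gives $\gamma^\lambda$, and $u=(1-2q)_+/(1-q)$ gives (1). Define the Lipschitz functions

$$w=(1-q)u,\qquad J=\frac{1-w}{q},\qquad G=\frac{(1-q)(u^2-1)}{q}-1.$$

At $q=\lambda/(\mu+\lambda)$ we have $\mu u^2=\mu+\lambda+\lambda G$ and $\mu u=\mu+\lambda-\lambda J$. Therefore

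$$\|\gamma\|_n^2=\langle\hat f,(\hat L+\lambda)\hat f\rangle+\lambda\langle\hat f,G(\hat Q)\hat f\rangle,\qquad \operatorname{bias}(m)=-\lambda\langle J(\hat Q)\hat f,m\rangle. \tag{8}$$

**Lemma 5.** *Let $L'$ be a positive operator on $\mathcal H$ with $|\langle h,(L'-L)h\rangle|\le\delta|h|_\lambda^2$ for all $h$, where $\delta\le1/2$. Put $Q'=\lambda(L'+\lambda)^{-1}$, $y=(L+\lambda)^{-1}z$ and $y'=(L'+\lambda)^{-1}z$. Then*

$$|y'-y|_\lambda\le2\delta|y|_\lambda,\qquad|\langle z,y'-y\rangle|\le2\delta|y|_\lambda^2,\qquad Q'\preceq2Q.$$

*Moreover, $\|F(Q')-F(Q)\|$ is $O(\delta^{1/3})$ for Lipschitz $F$ and $O(\delta)$ for polynomial $F$.*

*Proof.* Write $L'+\lambda=(L+\lambda)^{1/2}(I+\Delta)(L+\lambda)^{1/2}$, where $\|\Delta\|\le\delta$. Then $\|(I+\Delta)^{-1}-I\|\le2\delta$. This gives the displayed bounds and $\|Q'-Q\|\le2\delta$, which settles the polynomial case.

A Lipschitz $F$ extends to a Lipschitz $2\pi$-periodic function. By Cauchy–Schwarz, its Fourier coefficients satisfy $\sum_l|l|^{1/3}|F_l|<\infty$. Now use $\|e^{ilQ'}-e^{ilQ}\|\le2\min(1,|l|\delta)\le2(|l|\delta)^{1/3}$. ∎

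Like HMZ, we use Lemma 1 of Oliveira (2010). If $V_i$ are iid vectors with $\|V_i\|\le M$ and $\|EV\otimes V\|\le1$, then in any dimension

$$P\Big(\Big\|\frac1n\sum_iV_i\otimes V_i-EV\otimes V\Big\|\ge t\Big)\le(2n)^2\exp\Big(-\frac{nt^2}{16M^2+8M^2t}\Big).$$

Take $V_i=Z_i(L+\lambda)^{-1/2}K_{X_i}$ and use (3). For $\lambda\gtrsim1/n$, the operator $L'=\hat L$ then satisfies the hypothesis of Lemma 5 with $\delta=C(\kappa\log n/n)^{1/2}$, except on an event of probability $n^{-10}$. We call the complement the good event. Every quantity to which we apply this is deterministically $O(n^4)$, so the exceptional event is negligible.

### A.2 Variance and bias

Put $S=\sum_j\omega_jw(q_j)^2$. By (3), $S\lesssim\kappa$.

**Lemma 6.** *Fix a filter, and let $n^{-1}\lesssim\lambda\le n^{-1/2}$. For some $a>0$, the following hold uniformly over $\mathcal P_0$.*

*(a) $E\|\gamma\|_n^2=\|w(Q)g\|_\rho^2+S/n+O(n^{-a})(N+\kappa/n)$.*

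*(b) If $\lambda=c\lambda_0$ with $c\asymp1$, and $\Psi=w^2-1+cq(1-q)J^2$, then*

$$\mathcal E_n/\sigma^2=S/n+\langle g,\Psi(Q)g\rangle_\rho+O(n^{-a})(N+\kappa/n).$$

*(c) If $u$ is a polynomial with $J(0)=0$, then for $\|m\|\le1$ and $h=m-w(Q)m$,*

$$\{nE\operatorname{bias}(m)^2\}^{1/2}\le\|\omega^{1/2}h\|_\rho+C(n\lambda)^{1/2}\|Qg\|_\rho+O(n^{-a})(\kappa/n)^{1/2}.$$

*Here $\|h\|_\rho^2\lesssim\lambda$.*

*Proof.* Let $f=(I-Q)g$, so that $\lambda\|f\|^2\le N$ and $\|g-f\|_\rho^2\le N$. The vector

$$\zeta=\hat\ell-(\hat L+\lambda)f=\frac1n\sum_i\{1-Z_if(X_i)\}K_{X_i}-\lambda f$$

has mean zero, and $\hat f=f+(\hat L+\lambda)^{-1}\zeta$. Put $v=(L+\lambda)^{-1}\zeta$. By (3), $E|v|_\lambda^2\lesssim\kappa/n$. On the good event, $|\hat f-f-v|_\lambda\le2\delta|v|_\lambda$.

(a) We have the identity

$$\langle\hat f,(\hat L+\lambda)\hat f\rangle=2\langle\hat\ell,f\rangle-\langle f,(\hat L+\lambda)f\rangle+\langle\zeta,(\hat L+\lambda)^{-1}\zeta\rangle .$$

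The first two terms on the right have total expectation $|f|_\lambda^2$. On the good event, the last term is $(1+O(\delta))|v|_\lambda^2$, and

$$\lambda\langle\hat f,G(\hat Q)\hat f\rangle=\lambda\langle f+v,G(Q)(f+v)\rangle+O(\delta^{1/3})(N+|v|_\lambda^2).$$

Since $Ev=0$, equation (8) gives

$$E\|\gamma\|_n^2=\|u(Q)f\|_\rho^2+E\|u(Q)v\|_\rho^2+O(\delta^{1/3})(N+\kappa/n).$$

Here $u(Q)f=w(Q)g$ and $u(Q)v=\sum_jw(q_j)\langle\zeta,\phi_j\rangle\phi_j$. A direct calculation gives

$$nE\langle\zeta,\phi_j\rangle^2=\omega_j+\int(f-g)(f+g-2)\phi_j^2\rho-\langle g-f,\phi_j\rangle_\rho^2 .$$

By (3), $E\|u(Q)v\|_\rho^2=S/n+O(\kappa N^{1/2}/n+N/n)$. Finally, $\kappa N^{1/2}/n\le(\kappa/n)^{1/2}(N+\kappa/n)$.

(b) For any filter and $\|m\|\le1$, the function $h=m-w(Q)m=QJ(Q)m$ satisfies $|h|_\lambda^2\lesssim\lambda$. Thus $\|h\|_\infty^2\lesssim\kappa\lambda$ by (3). We have $\lambda\langle J(Q)v,m\rangle=\langle\zeta,h\rangle$. Writing $1-Zf=(1-Zg)+Z(g-f)$ gives

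$$\{nE\langle\zeta,h\rangle^2\}^{1/2}\le\|\omega^{1/2}h\|_\rho+C(\kappa\lambda)^{1/2}\|Qg\|_\rho. \tag{9}$$

By (8), Lemma 5 and $Ev=0$,

$$E\operatorname{bias}(m)^2=\lambda^2\langle J(Q)f,m\rangle^2+E\langle\zeta,h\rangle^2+O(\lambda\delta^{1/3})(N+\kappa/n).$$

Divide by $\lambda_0$. The first term then has supremum $c\sum_jq_j(1-q_j)J(q_j)^2\langle g,\phi_j\rangle_\rho^2$ over $m$. By (9), the second is $O(1/n+\kappa N/n)$, which is within the stated error. Combine this with (a) and (7).

(c) Since $|J(q)|\lesssim q$, on the good event

$$\lambda^2\|J(\hat Q)f\|^2\lesssim\lambda^2\langle f,\hat Qf\rangle\le2\lambda^2\langle f,Qf\rangle\le2\lambda\|Qg\|_\rho^2 .$$

The polynomial case of Lemma 5 gives

$$\lambda\langle J(\hat Q)(\hat f-f),m\rangle=\langle\zeta,h\rangle+O(\delta\lambda^{1/2}|v|_\lambda).$$

The remainder contributes $n\delta^2\lambda E|v|_\lambda^2\lesssim(\kappa/n)\lambda^{1-\beta}\log n$ to the scaled second moment. Now apply (9) and $\kappa\lesssim n$. ∎

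We also need continuity of $S$ in the design law. With $y_x=(L+\lambda)^{-1}K_x$,

$$S=\int\{\langle K_x,y_x\rangle+\lambda\langle y_x,G(Q)y_x\rangle\}\,\omega(x)\rho(x)\,dx.$$

The operators at $P_0$ and at $P\in\mathcal N_{r,\eta}$ satisfy the hypothesis of Lemma 5 with $\delta\lesssim\eta$. Together with (3) and (5), this gives, uniformly over $\mathcal N_{r,\eta}$,

$$S=\kappa\Big\{A\int_0^\infty w\Big(\frac t{1+t}\Big)^2dt^\beta+O(\eta^{1/3})+o(1)\Big\}. \tag{10}$$

## B Upper Bounds

### B.1 The estimators in Theorem 3

For the weights (1), we have $w=(1-2q)_+$ and $c=1-1/\log n$. Hence

$$\Psi(q)=\begin{cases}-4(1-c)q(1-q),&q\le1/2,\\ c(1-q)/q-1,&q\ge1/2.\end{cases}$$

In both cases $\Psi(q)\le-q/\log n$. So $\langle g,\Psi(Q)g\rangle_\rho\le-N/\log n$, and Lemma 6(b) gives $\mathcal E_n\le\lambda_0S+o(\kappa/n)$. Equation (10) now gives the upper bound in (i).

For $\gamma^{c\lambda_0}$, we have $w=1-q$ and $\Psi=(c-2)q-(c-1)q^2$. At $P_0$ we have $N\lesssim\lambda$, so $\mathcal E_n=\lambda_0S+o(\kappa/n)$. The first claim of (ii) follows from (5) and

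$$\int_0^\infty(1+t)^{-2}dt^\beta=\Gamma(1+\beta)\Gamma(2-\beta).$$

If $c<2$, then $\Psi\le-\min(1,2-c)q$. Therefore

$$\mathcal E_n\le\lambda_0S+o(\kappa/n)\quad\text{uniformly over }\mathcal P_0, \tag{11}$$

and (10) gives the second claim.

If $c>2$, the inequalities $\lambda/\mu-\lambda^2/\mu^2\le q\le\lambda/\mu$ give

$$\langle g,\Psi(Q)g\rangle_\rho\ge(c-2)\lambda\|g\|^2-C\lambda^2\|g\|_{H^{2s}}^2 .$$

Take $g=g_0+\tau\cos(2\pi kx_1)$, where $\tau=\eta(1+k^2)^{-r/2}$ and the integers $k$ satisfy $\lambda k^{2s}\to t>0$. The right side is $\frac12\tau^2\{(c-2)t-Ct^2+o(1)\}$. For small $t$ this is positive and of order $\tau^2\asymp n^{-r/s}$. Since $N\lesssim\tau^2$ and $\kappa/n=o(\tau^2)$, Lemma 6(b) proves the last claim.

### B.2 The upper bound in Theorem 2

For $r\le s-d/2$, use (11) with $c=1$.

For $s-d/2<r\le s+d/2$, take $u=1+q$, so that $w=1-q^2$ and $J=q$. This is the estimator augmented by ridge regression (Hirshberg and Wager, 2021; Bruns-Smith et al., 2023). Parts (a) and (c) of Lemma 6, with (4) and (7), give

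$$\mathcal E_n\lesssim\kappa/n+\lambda+n\lambda^{1+r/s}.$$

At $\lambda=n^{-2s/(s+d/2+r)}$, the first and third terms equal the claimed rate, and the second is no larger.

For larger $r$, use $\mathcal P_r\subset\mathcal P_{s+d/2}$.

### B.3 The upper bound in Theorem 4

We may assume $r\le2s$. Let $b=\{g_0(g_0-1)\}^{1/2}$. Here and in C.2, we use the kernel $b(x)K(x,x')b(x')$, whose norm $\|h\|_b=\|h/b\|$ is equivalent to $\|h\|$. Section 2 and Lemmas 5 and 6 hold for this kernel with the same proofs. The principal symbol is divided by $b^2$, so $A'$ replaces $A$ in (5) and (10). The constraint on $m$ becomes $\|bm\|_b\le1$.

Define $\lambda$ by

$$\lambda^{1+\beta}=\frac{\beta A'\lambda_0}{(1+\beta)(1+2\beta)}, \tag{12}$$

so that the claimed value is $(1+1/\beta)\lambda$ and $\lambda\asymp\kappa/n$.

We approximate Pinsker's filter $(1-\sqrt t)_+$, where $t=q/(1-q)=\lambda/\mu$. Its squared integral against $dt^\beta$ is $I_\beta=1/\{(1+\beta)(1+2\beta)\}$. Given $\epsilon>0$, choose a continuous $\bar w$ between this filter and one, such that $\bar w=1$ near $q=0$, $\bar w=0$ near $q=1$, and $\int\bar w^2dt^\beta\le I_\beta+\epsilon$.

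We can write $\bar w=(1-q)(1+q+q^2U)$ with $U$ continuous. Replace $U$ by a polynomial within $\epsilon$ of it. The result is a polynomial filter with

$$J(0)=0,\qquad|1-w|\le(1+\epsilon)\sqrt t,\qquad\int w^2dt^\beta\le I_\beta+O(\epsilon).$$

By (4), $N\lesssim\lambda$ and $n\|Qg\|_\rho^2\to0$. Also $|w^2-1|\lesssim q^2$. Lemma 6 therefore gives

$$\mathcal E_n\le\lambda_0S+\{1+O(\eta)\}\sup_{\|bm\|_b\le1}\|M_b\{I-w(Q)\}m\|_\rho^2+o(\lambda). \tag{13}$$

We next move $M_b$ through the filter. On the reproducing kernel Hilbert space, $LM_b=M_b^*L$. Hence

$$M_bQ-QM_b=QD(I-Q),\qquad D=M_b^*-M_b.$$

The operator $Q$ is dominated by the corresponding operator for a constant lower bound on $\rho$, and that operator tends strongly to zero. As $D$ is compact, $\|Q^{1/2}D\|\to0$ uniformly in $P$.

Expand the commutator of $M_b$ with each power of $Q$, and use $\|Qy\|_\rho^2\le\lambda\|Q^{1/2}y\|_b^2$. This yields $\|\{M_bw(Q)-w(Q)M_b\}m\|_\rho=o(\lambda^{1/2})$, uniformly in $m$. Furthermore,

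$$\|\{I-w(Q)\}(bm)\|_\rho^2\le\sup_\mu\mu(1-w)^2\le(1+\epsilon)^2\lambda.$$

By (10) and (12), the bound (13) is thus at most $\lambda\{1/\beta+1+O(\epsilon)\}$ in the limit $n\to\infty$, then $\eta\to0$. Let $\epsilon\to0$.

## C Lower Bounds

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a smooth model with parameter $\xi$ and a compactly supported prior whose density has a Lipschitz square root. Let $\mathcal I$ be the prior-averaged Fisher information of the data plus the information matrix of the prior. Then any estimator of $\ell\cdot\xi$ has Bayes risk at least

$$\ell^\top\mathcal I^{-1}\ell=\sup_h\{2\ell\cdot h-h^\top\mathcal Ih\}.$$

As is usual in proofs of Pinsker's theorem, we need a Gaussian prior confined to the model.

**Lemma 7.** *Let $\|\cdot\|_*$ be norms on a sequence of Euclidean spaces, and let $\xi$ be standard Gaussian. Suppose $\sup_{|h|=1}\|h\|_*\to0$ and $\limsup E\|\xi\|_*<1$. Then there are priors as above, supported on $\{\|\xi\|_*\le1\}$, with density at most $1+o(1)$ times the Gaussian density and information matrix at most $(1+o(1))I$.*

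*Proof.* Choose $\tau$ strictly between $\limsup E\|\xi\|_*$ and one, and let $\chi=\min\{1,(1-\|\xi\|_*)_+/(1-\tau)\}$. Its Lipschitz constant is $o(1)$, and $P(\chi=1)\to1$ by Gaussian concentration. Multiply the Gaussian density by $\chi^2/E\chi^2$. The information in a unit direction $h$ is $E(2\partial_h\chi-\chi\,h\cdot\xi)^2/E\chi^2\le1+o(1)$. ∎

### C.1 The lower bound in Theorem 3

Take $\lambda=\lambda_0$, and let $\rho,\omega,\mu_j,\phi_j$ refer to $P_0$. Sums run over the $O(\kappa)$ indices with $\mu_j>\lambda$. Define

$$w_j=\frac{\mu_j-\lambda}{\mu_j+\lambda},\qquad e_j=\Big(\frac{w_j\omega}{n}\Big)^{1/2}\phi_j,\qquad a_\xi=\sum_j\xi_je_j,$$

$$g_\xi=g_0+a_\xi,\qquad f_\xi=g_0+\sum_j(1+w_j)\xi_je_j .$$

Let $P_\xi$ be the law with covariate density $p_0$ and inverse propensity score $g_\xi$.

*The prior.* For standard Gaussian $\xi$, the field $a_\xi$ has pointwise variance $O(\kappa/n)$ by (3). Since $\|e_j\|\lesssim1$ and $\mathcal H$ embeds in a Hölder space, its increments have variance $O(\kappa|x-x'|^\nu)$ for some $\nu>0$. Dudley's entropy bound gives $E\|a_\xi\|_\infty\lesssim(\kappa\log n/n)^{1/2}$. Interpolation between $L_2$ and $H^s$ gives $E\|a_\xi\|_{H^r}^2\lesssim\lambda^{1-\beta-r/s}$. Both bounds are polynomially small, as $r<s-d/2$.

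The norm $\|\xi\|_*=(\|a_\xi\|_\infty+\|a_\xi\|_{H^r})\log n$ therefore has $E\|\xi\|_*\to0$. By Jensen's inequality, this also implies $\sup_{|h|=1}\|h\|_*\to0$. Take the prior of Lemma 7. For large $n$, it is supported on laws in $\mathcal N_{r,\eta}$, and on its support $\rho_\xi/\rho\to1$ and $\omega_\xi/\omega\to1$ uniformly.

We average the three terms of Lemma 1 over this prior, with $f=f_\xi$.

*The estimation term.* One unit $(X,Z)$ carries information

$$\int a_h^2\,\rho_\xi/\omega_\xi=\frac{1+o(1)}n\sum_jw_jh_j^2$$

in direction $h$. With $X_i=x$ and $Z_i=1$ held fixed, $\gamma_i$ is an estimator of $f_\xi(x)$ based on the other $n-1$ units. By van Trees, its Bayes risk is at least $(1-o(1))\sum_j(1+w_j)e_j(x)^2$. Bound $\rho_\xi$ below by $(1-o(1))\rho$, integrate over $x$, and average over $i$. This gives

$$E\|\gamma-f_\xi\|_n^2\ge\frac1n\sum_j\omega_jw_j(1+w_j)-o(\kappa/n).$$

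*The other two terms.* The density bound in Lemma 7 gives

$$E\|f_\xi-g_\xi\|_{\rho_\xi}^2\le\frac1n\sum_j\omega_jw_j^3+o(\kappa/n).$$

Using also (6), $\lambda/\mu_j=(1-w_j)/(1+w_j)$ and $\lambda\|g_0\|^2=O(1/n)$,

$$\lambda E\|f_\xi\|^2\le\frac1n\sum_j\omega_jw_j(1-w_j^2)+o(\kappa/n).$$

Since $w(1+w)-w^3-w(1-w^2)=w^2$, the prior mean of $\mathcal E_n(\hat\psi,P_\xi)$ is at least $\lambda_0\sum_j\omega_jw_j^2-o(\kappa/n)$. By (5), this is $(1+o(1))C_\star A\lambda_0^{1-\beta}$. ∎

### C.2 The lower bound in Theorem 4

Fix $P=P_0$, and use the kernel of B.3 with $\lambda$ from (12). For indices with $t_j=\lambda/\mu_j<1$, put $w_j=1-\sqrt{t_j}$ and $\tau_j^2=\lambda_0w_j/(1-w_j)$. For small $\epsilon>0$, let

$$m=\theta\frac{g_0}{\|g_0\|}+(1-3\epsilon)\sum_j\xi_j\tau_j\phi_j .$$

We have $\tau_j^2/\mu_j=(\lambda_0/\lambda)(\sqrt{t_j}-t_j)$, which tends to zero uniformly in $j$. By (6), (5) and (12),

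$$\sum_j\tau_j^2\|\phi_j\|^2=\sum_j\tau_j^2\|b\phi_j\|_b^2\sim\frac{\lambda_0A'}{\lambda^{1+\beta}}\int_0^1(\sqrt t-t)\,dt^\beta=1 .$$

Lemma 7 therefore supplies a prior on $\xi$ under which the second summand of $m$ has norm at most $1-\epsilon$. Give $\theta$ an independent squared-cosine prior on $[-\epsilon,\epsilon]$. Then $\|m\|\le1$.

Let $z_j=\tilde\psi(\phi_j)-\langle g_0,\phi_j\rangle_n$, so that $Ez_j^2=\omega_j/n$, and put $h=\sum_jw_jz_j\phi_j$. Apply van Trees conditional on the design, in the direction that changes $m$ by $\lambda_0(g_0+h)$. The conditional Bayes risk, divided by $\lambda_0$, is at least

$$2\tilde\psi(g_0)-\|g_0\|_n^2+2\sum_jw_jz_j^2-\|h\|_n^2-\{1+O(\epsilon)\}\sum_jw_j(1-w_j)z_j^2-C_\epsilon\lambda_0 .$$

The first two terms have total expectation $Eg_0(X)$. On the good event, $\|h\|_n^2\le(1+2\delta)\sum_jw_j^2z_j^2$, because all $\mu_j$ in the sum exceed $\lambda$. Taking expectations gives

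$$\mathcal E_n(\hat\psi,P_0)\ge\{1-O(\epsilon)\}\lambda_0\sum_j\omega_jw_j-o(\lambda).$$

By (5) and (12), $\lambda_0\sum_j\omega_jw_j\sim\lambda_0A'\lambda^{-\beta}/(1+2\beta)=(1+1/\beta)\lambda$. Let $\epsilon\to0$. ∎

### C.3 The lower bound in Theorem 2

For $r\ge s+d/2$, apply C.2 at $p_0=1$ and $g_0=2$. Now let $r<s+d/2$, so that $r\le\bar r$. We combine a mixture of the type used by Robins et al. (2009) with a risk decomposition in the spirit of Brown (1990).

*The prior.* Let $\varphi$ be smooth and supported inside the unit cube, with $|\varphi|\le1$, $\int\varphi=0$ and $c_\varphi=\int\varphi^2>0$. For a small constant $\epsilon$, divide the torus into $k^d$ equal cubes, where

$$k=\lfloor\epsilon n^{1/(s+d/2+\bar r)}\rfloor.$$

Let $h_\xi$ place a rescaled copy of $\varphi$, with an independent random sign $\xi_j$, in each cube. Then $\|h_\xi\|\le C_1k^s$. Put $a=k^{-s}/(2C_1)$ and $\alpha=\epsilon k^{d/2}/(na)$, and take

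$$p=1,\qquad 1/g=(1-\alpha h_\xi)/2,\qquad m=\theta+\vartheta a h_\xi .$$

Here $\vartheta$ is another random sign and $\theta$ has density $2\cos^2(\pi\theta)$ on $[-1/2,1/2]$, all independent.

Then $\|m\|\le1$ and $\alpha\lesssim\epsilon k^{-\bar r}$. Bounding integer derivatives and interpolating gives $\|g-2\|_{H^r}\lesssim\alpha k^r\lesssim\epsilon$, so $P\in\mathcal P_r$ for small $\epsilon$. We also have

$$Eg(X)=2+O(\alpha^2),\qquad na^2\gtrsim\epsilon^{-2s},\qquad n\alpha^2\to\infty, \tag{14}$$

with implicit constants independent of $\epsilon$. The count $n_Z=\sum_iZ_i$ is Binomial$(n,1/2)$ for every $\xi$.

*Separating the first-order noise.* Work on the event $n_Z\ge n/4$, and let bars denote averages over the observed units. Put $e=\tilde\psi(m)-\bar m$ and $R=\hat\psi-\bar Y-e$. Then $\hat\psi-\tilde\psi(m)=R+\sigma\bar\varepsilon$.

Condition on the design, $\xi$ and $\vartheta$, and assume without loss that the risk is finite. Now $R$ is a function of the outcomes alone. It is therefore orthogonal to the derivative in $\theta$ of the log joint density, which is $n_Z\bar\varepsilon/\sigma$ plus the prior score. The prior score has second moment $4\pi^2$, so

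$$|E(R\,\sigma\bar\varepsilon)|\le2\pi\sigma^2(ER^2)^{1/2}/n_Z.$$

The conditional risk is thus at least $\sigma^2/n_Z+ER^2/2-C/n^2$. Use $1/x\ge4-4x$ and the exponentially small probability that $n_Z<n/4$. With (14), we obtain

$$\sup_{P\in\mathcal P_r}\mathcal E_n(\hat\psi,P)\ge\frac n2E[R^2;\,n_Z\ge n/4]-C\alpha^2-C/n. \tag{15}$$

*The sign cannot be tested.* Reveal $\theta$ and all missing outcomes, and condition on the covariates. Given $\vartheta$, the cubes are independent. In a cube with $n_j$ units, let $F_\pm$ be the laws of the indicators given $\xi_j=\pm1$, and let $H_\pm$ be the laws of the outcomes given $\vartheta\xi_j=\pm1$.

Write $F_\pm=\bar F\pm F_\Delta$ and $H_\pm=\bar H\pm H_\Delta$. The law of the cube given $\vartheta$ is $\bar F\bar H+\vartheta F_\Delta H_\Delta$. Its $\chi^2$ divergence from $\bar F\bar H$ is

$$\int\frac{F_\Delta^2}{\bar F}\int\frac{H_\Delta^2}{\bar H}\lesssim(n_j\alpha^2)(n_ja^2),$$

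since each integral is at most the squared Hellinger distance between the corresponding pair of laws.

Squared Hellinger distance is bounded by $\chi^2$ divergence and is subadditive over products. As $E\sum_jn_j^2\le2n^2/k^d$, the squared Hellinger distance between the laws given $\vartheta=1$ and $\vartheta=-1$ is $O(\epsilon^2)$. For small $\epsilon$, every guess of $\vartheta$ is therefore wrong with probability at least $1/3$.

*Conclusion.* By (14),

$$e=\vartheta a\{\alpha c_\varphi+O_p(n^{-1/2})\}=\vartheta a\alpha c_\varphi\{1+o_p(1)\}.$$

The sign of $\hat\psi-\bar Y$ is a guess of $\vartheta$. Hence, for large $n$, with probability at least $1/4$ we have both $n_Z\ge n/4$ and $|R|\ge a\alpha c_\varphi/2$. The right side of (15) is then at least

$$n a^2\alpha^2\big(c_\varphi^2/32-C\epsilon^{2s}\big)-C/n.$$

Since $na^2\alpha^2=\epsilon^2k^d/n$, fixing a small $\epsilon$ gives a lower bound of order $k^d/n\asymp n^{-1+d/(s+d/2+\bar r)}$. ∎
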